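# Exact Convex Surrogates for Batch Policy Optimization in One-step Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cost-sensitive classification and batch contextual bandits when the policy model may be misspecified. Chen et al. (2019) gave a strongly convex upper bound on suboptimality in entropy regularized expected reward, with a guarantee that applies only if this bound can be driven near zero. We first show that no convex loss on the logits reliably finds the best policy in a class. We then construct, in different coordinates, a strongly convex surrogate that *equals* the regularized risk of every softmax policy with bounded logits. For linear models of bounded norm, this yields a polynomial time method that competes with the best policy in the class, using logged data and no realizability assumption. Its excess risk is of order $T^{-1/2}$ in the sample size $T$, independent of dimension, and for small temperatures the leading term is minimax optimal up to an absolute constant. Without regularization, no statistical query learner has a comparable guarantee.

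## 1 Introduction

Cost-sensitive classification and batch contextual bandits both ask for a policy, learned from a fixed data set, that earns high reward in new contexts. In the first problem all rewards are recorded, while in the second only the reward of a logged action is seen. A policy model rarely contains the optimal policy, so the natural goal is to match the best policy it does contain. Maximizing an importance corrected estimate achieves this statistically [12, 20], but the objective is not concave, even for linear softmax policies.

Chen, Gummadi, Harris and Schuurmans [10] responded with a strongly convex surrogate for the entropy regularized risk. Their finite sample result [10, Theorem 8] says that *if* the empirical surrogate is $O(T^{-1/2})$, then so is the suboptimality. Reward noise or misspecification can keep the surrogate away from zero, and with imputed rewards it need not remain convex. Later work has obtained guarantees when the reward function or the optimal policy is realizable [9, 21], and online bounds with an additive misspecification term [14]. Other efficient methods optimize a weighted likelihood [1] or compete with a hinge benchmark [11].

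The closest efficient guarantee without realizability is due to Shalev-Shwartz, Shamir and Sridharan [19], extended in [13]. They approximate sigmoids of norm $B$ within a kernel ball and reach excess risk $\varepsilon$ with $(B/\varepsilon)^{O(B)}$ samples and time. The ball has to grow as $\varepsilon$ shrinks, so the rate is $T^{-\Theta(1/B)}$.

In this paper we show that entropy regularization removes the approximation error altogether. We replace the softmax by a nearby map that lies in a kernel ball, and use this map as a *coordinate system* for the original policies. The curvature of the entropy absorbs the distortion, so the regularized risk is convex in the new coordinates. One fixed ball then serves every accuracy.

For logged data with propensities at least $\rho$ and temperature $\tau\le 1/(B\sqrt\rho)$, we obtain the sample complexity $O(B^2/(\rho\varepsilon^2))+C\varepsilon^{-8/5}$, where $C$ does not depend on $\varepsilon$ or the dimension. The first term is optimal. The running time is polynomial in $1/\varepsilon$ with an exponent that does not depend on $B$.

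## 2 Cost-sensitive Classification

There are $K\ge2$ actions, and pairs $(x,r)$ with $r\in[0,1]^K$ are drawn i.i.d. A policy is a map $\pi:X\to\Delta^K$. **Notation:** $\Delta^K$ is the simplex, $\mathbf 1$ the all ones vector, and $\mathbf 1_a$ a coordinate vector. The Euclidean, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. Let $F(q)=\log(\mathbf 1\cdot e^q)$, so that $f=\nabla F$ is the softmax.

For $\tau\in(0,1]$, the local and expected *smoothed risks* of [10] are
$$\mathcal S(\pi,r)=-r\cdot\pi+\tau\,\pi\cdot\log\pi,\qquad \mathcal S(\pi)=\mathbb E[\mathcal S(\pi(x),r)].$$
The minimum over all policies, $\mathcal S^*$, is attained by $f(\mathbb E[r|x]/\tau)$. Given features $z(x)\in\mathbb R^d$ with $\|z(x)\|\le1$, and $B\ge1$, let
$$\mathcal H=\{x\mapsto Wz(x):\|W\|_F\le B\},\qquad \mathcal S^*_{\mathcal H}=\min_{q\in\mathcal H}\mathcal S(f\circ q).$$

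A better convex loss on the logits cannot be relied on to reach $\mathcal S^*_{\mathcal H}$, even with unlimited data. Failures of this kind are known for misclassification error [6].

**Theorem 1** *Let $K=2$, $d=1$, $B\ge9$ and $\tau\le1/20$. For any real valued loss $\varphi(q,r,x)$ that is convex in $q$, there is a distribution on two contexts, with deterministic rewards, for which some minimizer $q\in\mathcal H$ of $\mathbb E[\varphi]$ has $\mathcal S(f\circ q)\ge\mathcal S^*_{\mathcal H}+1/40$.* (**Proofs appear in the appendix.**)

### 2.1 Exact Strongly Convex Surrogate

It is classical that the convexity of a loss depends on its link function [3, 18]. The smoothed risk is convex in the probabilities $f(q)$, whereas linear models form a tractable convex set in the logits $q$. We look for coordinates that offer both advantages.

Let $Q_th(q)=\mathbb E[h(q+\sqrt t\,\xi)]$ with $\xi\sim N(0,I_K)$, and let $\mathsf A=\frac12\sum_a\partial_a^2$ be the generator of $Q_t$. For an accuracy $\eta\in(0,\frac14]$, set $k=\lceil\log_2(17/\eta)\rceil$ and $s=1/(32k)$, and define
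$$\Phi=Q_s\sum_{j=0}^{k-1}\frac{(-s\mathsf A)^j}{j!}F,\qquad g=\nabla\Phi. \tag{1}$$
Thus $g$ is the softmax smoothed by a standard higher order Gaussian kernel. For a scalar function $h$, write $N_m(h)=\sum_{b_1,\dots,b_m}|\partial_{b_1}\cdots\partial_{b_m}h|$. Let $\|\cdot\|_\kappa$ be the reproducing kernel Hilbert space norm for
$$\kappa(x,x')=\exp\big(B^2(z(x)\cdot z(x')-1)/s\big)=\langle\psi_x,\psi_{x'}\rangle\le1.$$

**Lemma 2** *Let $R=\Phi-F$.*

*(a) $R$ is invariant to shifts along $\mathbf 1$, and $N_m(\partial_aR)\le\eta f_a$ everywhere for $m=0,1,2$.*

*(b) $\nabla^2\Phi\succeq\frac12\nabla^2F$, and $g$ is a diffeomorphism from $\mathbf 1^\perp$ onto the open simplex.*

*(c) For $q\in\mathcal H$, the functions $g_a\circ q$ and $(\partial_b\partial_cg_a)\circ q$ have $\|\cdot\|_\kappa$ at most $M=32e^{B^2/(2s)}$.*

Part (c) extends the observation in [19] that the erf transfer lies exactly in a kernel ball.

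To cover importance weighting later, we allow $r\in[0,1/\rho]^K$, with $\rho=1$ for complete data. Set
$$D=2B+\log4K,\qquad \eta=\frac{\tau}{4(\tau D+1/\rho)},\qquad U=\Big\{w\in\Delta^K:\min_aw_a\ge\frac{e^{-2B}}{2K}\Big\}.$$
Choose $\alpha\in[0,\tau/4]$ and a weight $p$ in the open simplex. Let $\|v\|_p^2=\sum_av_a^2/p_a$, and note that $\|v\|_p\ge\|v\|_1$. Let $\Lambda(r)=(\sum_ap_ar_a^2)^{1/2}+\tau D$.

A score $u\in\mathbb R^K$ defines the policy $\pi[u]=f(g^{-1}(\bar u))$, where $\bar u$ is the $\|\cdot\|_p$ projection of $u$ onto $U$. The surrogate is
$$L(u,r)=\min_{w\in U}\Big\{\mathcal S\big(f(g^{-1}(w)),r\big)+\Lambda(r)\|u-w\|_p+\tfrac\alpha2\big(\|u\|^2-\|w\|^2\big)\Big\}. \tag{2}$$

**Theorem 3** *For every $r\in[0,1/\rho]^K$:*

*(a) $L(u,r)-\frac\alpha2\|u\|^2$ is convex on $\mathbb R^K$ and $\Lambda(r)$-Lipschitz in $\|\cdot\|_p$. In particular, $L$ is $\alpha$-strongly convex.*

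*(b) $L(u,r)\ge\mathcal S(\pi[u],r)$ for all $u$, with equality for $u\in U$.*

*(c) If $\|q\|_\infty\le B$, then $\pi[g(q)]=f(q)$ and $L(g(q),r)=\mathcal S(f(q),r)$.*

This replaces the upper bound of [10, Theorem 3] by an identity. The accuracy $\eta$ matters only for convexity and contributes no error.

## 3 Batch Contextual Bandits

The data now consist of $T$ i.i.d. tuples $(x,a,r_a,\beta(a|x))$, where $a\sim\beta(\cdot|x)$ is independent of $r$ given $x$. As in [10], we assume $\beta(a|x)\ge\rho$, which implies $K\le1/\rho$. From here on, $c$ denotes an absolute constant and $C$ a quantity of size $(B/(\tau\rho))^{O(B^2)}$. Both may change between occurrences.

### 3.1 Reward Estimation

We use the unbiased estimate $\hat r=\mathbf 1_ar_a/\beta(a|x)$. For a score function $u:X\to\mathbb R^K$, let $\mathcal L(u)=\mathbb E[L(u(x),\hat r)]$, where the weight $p$ may depend on $x$. Exactness survives both reward noise and missing data, for any model architecture.

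**Corollary 4** *For any score function $u$ and any model $q$ with $\sup_x\|q(x)\|_\infty\le B$,*
$$\mathcal S(\pi[u])-\mathcal S(f\circ q)\le\mathcal L(u)-\mathcal L(g\circ q),$$
*with equality if $u$ takes values in $U$. If $B\ge1/(2\tau)$, then also $\inf_u\mathcal L(u)=\mathcal S^*$.*

So suboptimality is controlled by the *excess* surrogate risk. By comparison, [10, Theorem 6] uses the surrogate value itself. Its squared term has expectation at least $\frac1{4\tau}\mathbb E\sum_a\mathrm{Var}(r_a|x)$ for every model.

### 3.2 Policy Optimization

Split the data into four parts of size $n=\lfloor T/4\rfloor$, and write $\hat{\mathbb E}_j$ for the average over part $j$. For a failure probability $\delta\in(0,1)$, let $\iota=\log(9/\delta)$. Each minimization below is carried out to accuracy $1/n$, and the first three are convex.

1. **Global fit.** With uniform $p$ and $\alpha=\tau/4$, let $u_1$ minimize $\hat{\mathbb E}_1[L(u(x),\hat r)]$ over $\mathcal U_1=\{u:\max_a\|u_a\|_\kappa\le M\}$. Put $\pi_1=\pi[u_1]$ and $q_1=g^{-1}\circ\bar u_1$.

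2. **Linear anchor.** Let $\tilde q=\tilde Wz$ minimize $\hat{\mathbb E}_2\|q-q_1\|^2$ over $\mathcal H$. Put $\hat\Sigma=\hat{\mathbb E}_2[zz^\top]$ and $\tilde z=(I+\hat\Sigma/\lambda)^{-1/2}z$. Here $\lambda=C_0\sqrt{\iota/n}$, for a sufficiently large $C_0=(B/(\tau\rho))^{O(B^2)}$.

3. **Local fit.** With $p=f\circ\tilde q$ and $\alpha=0$, let $u_2$ minimize $\hat{\mathbb E}_3[L(u(x),\hat r)]$ over the class $\mathcal U_2$ of functions
$$u_a(x)=g_a(\tilde q)+\nabla g_a(\tilde q)\cdot\Theta\tilde z+\tilde z^\top\Xi_a(\tilde z\otimes\psi_x), \tag{3}$$
where $\|\Theta\|_F\le3B$ and $\|\Xi_a\|_*\le9KB^2M$. Put $\pi_2=\pi[u_2]$.

4. **Validation.** Return the $\hat\pi\in\{\pi_1,\pi_2\}$ that minimizes $\hat{\mathbb E}_4[\mathcal S(\pi(x),\hat r)]$.

### 3.3 Analysis

The first step alone gives an unconditional $T^{-1/2}$ rate.

**Lemma 5** *With probability at least $1-2e^{-\iota}$, for all $q\in\mathcal H$,*
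$$\mathcal S(\pi_1)-\mathcal S(f\circ q)+\tfrac{\tau}{16}\,\mathbb E\|u_1-g\circ q\|^2\le C\sqrt{\iota/n}.$$

The squared term is the gain from optimizing a strongly convex loss over a convex enlargement of the class, an effect familiar from aggregation [2]. It implies that either $\pi_1$ already beats the whole class, or $u_1$ locates its best member. In the second case, the local fit moves $C$ out of the leading term. This gives our main result.

**Theorem 6** *For any distribution of $(x,r)$, any dimension $d$ and any $T\ge4$, with probability at least $1-\delta$,*
$$\mathcal S(\hat\pi)-\mathcal S^*_{\mathcal H}\;\le\;c\,\frac{B+\sqrt\iota}{\sqrt{\rho T}}+c\,\frac{\tau B^2}{\sqrt T}+\frac{C\iota}{T^{5/8}}. \tag{4}$$
*A randomized implementation uses $(TdC\iota)^{O(1)}$ real arithmetic operations.*

When $\tau B\le\rho^{-1/2}$, the second term is absorbed by the first. The leading term $B/\sqrt{\rho T}$ then cannot be improved, even with realizability and unlimited computation.

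**Proposition 7** *Let $K=2$, $\rho\le1/2$ and $T\ge B^2/(\tau^2\rho)$. For every learner there is an instance with $\mathcal S^*_{\mathcal H}=\mathcal S^*$ and $\mathbb E[\mathcal S(\hat\pi)]-\mathcal S^*\ge B/(6000\sqrt{\rho T})$.*

Regularization is essential to the computational guarantee. Recall that a statistical query learner [15] receives expectations of $[-1,1]$ valued functions of $(x,r)$, each up to an adversarial error of at most $\zeta$.

**Theorem 8** *Let $K=2$, $0\le\tau\le\varepsilon\le1$ and $0<\zeta\le\varepsilon/2$. Suppose a learner makes $n_q$ statistical queries and, on every instance, returns with probability at least $1/2$ a policy with $\mathcal S(\pi)\le\mathcal S^*_{\mathcal H}+\varepsilon$. Then*
$$(n_q+1)/\zeta^2\ge\tfrac18(B\varepsilon)^{-B/8}.$$

### 3.4 Discussion

At $\tau=0$, Theorem 8 forces the exponent of $1/\varepsilon$ to grow with $B$ for such learners, as it does in [19]. For every fixed $\tau>0$, Theorem 6 has an absolute exponent. Taking $\varepsilon=\tau$ in Theorem 8 also shows that these learners must pay $(B\tau)^{-\Omega(B)}$. Our $C$ has exponent $O(B^2)$, and we have not closed this gap.

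The returned policy generally lies outside $f\circ\mathcal H$. Theorem 3 and Corollary 4 apply to any model, but Theorem 6 concerns fixed features and does not cover training the hidden layers of a network. It is also not comparable with the $\tilde O(1/T)$ rates of [21], which need less coverage but require a realizable reward class of small metric entropy. The constant $C$ is large, and we make no claim about empirical performance.

## 4 Conclusion

The entropy regularized risk of a softmax policy has an exact convex formulation in which linear models occupy a fixed kernel ball. This turns a conditional surrogate guarantee into an efficient, unconditional comparison with the best policy in the class, at the minimax rate. Weaker coverage conditions and sequential decisions remain open.

# Appendix

## A Proofs for Section 2: Cost-sensitive Classification

**Proof of Theorem 1.** With probability $\theta$ let $z=1$ and $r=(0,1)$. Otherwise let $z=1/4$ and $r=(1,0)$. Writing $w=W_1-W_2$, the expected reward is $\frac12+\frac12V_\theta(w)$, where
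$$V_\theta(w)=(1-\theta)\tanh(w/8)-\theta\tanh(w/2).$$
The values $w=12$ and $w=-4$ are feasible. Evaluating at $\theta=0$ and $\theta=1$ shows that $\frac37V_\theta(12)+\frac47V_\theta(-4)\ge0.12$ for all $\theta$. Hence any $w$ with $V_\theta(w)\le0$ has excess smoothed risk at least $0.06-\tau\log2\ge1/40$.

Let $I_\theta$ be the set of values of $w$ at minimizers of $\mathbb E[\varphi]$. By convexity and continuity, it is a nonempty compact interval with closed graph in $\theta$. If $I_0$ contains some $w\le0$, or $I_1$ contains some $w\ge0$, we are done. Otherwise the sets $\{\theta:\max I_\theta\ge0\}$ and $\{\theta:\min I_\theta\le0\}$ are closed, nonempty and cover $[0,1]$, so they intersect. At a common point we have $0\in I_\theta$ and $V_\theta(0)=0$. ∎

**Proof of Lemma 2.** We first show that $N_m(f_a)\le2^mm!\,f_a$ for all $m$. The case $m=0$ is trivial. Since $\partial_bf_a=\delta_{ab}f_a-f_af_b$ and $\sum_bf_b=1$, Leibniz's rule and induction give
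$$N_{m+1}(f_a)\le\Big(2^mm!+\sum_{j=0}^m\binom mj2^mj!(m-j)!\Big)f_a=2^mm!(m+2)f_a\le2^{m+1}(m+1)!\,f_a.$$
Therefore, for $m\le2$ and $0\le j\le k$,
$$N_m\Big(\frac{(s\mathsf A)^j}{j!}f_a\Big)\le4(2s)^j\frac{(2j+2)!}{j!}f_a\le16(j+1)^2(4sj)^jf_a\le16\cdot2^{-j}f_a, \tag{5}$$
using $4sj\le1/8$ and $(j+1)^2\le4^j$. Also, Jensen's inequality gives $f_a(q+v)\le f_a(q)e^{(\mathbf 1_a-f(q))\cdot v}$. Since $\|\mathbf 1_a-f(q)\|^2\le2$, it follows that $Q_tf_a\le e^tf_a$.

(a) Expand $t\mapsto Q_tF$ about $t=s$ and evaluate at $t=0$. The Taylor polynomial is $\Phi$, so
$$-R=(-1)^k\int_0^s\frac{t^{k-1}}{(k-1)!}\,Q_t\mathsf A^kF\,dt.$$
This is shift invariant because $\mathsf AF$ is. Derivatives commute with $Q_t$, so (5) gives $N_m(\partial_aR)\le16e^s2^{-k}f_a\le\eta f_a$.

(b) Both Hessians annihilate $\mathbf 1$, so it suffices to consider $v$ with $f\cdot v=0$. Then
$$|v^\top\nabla^2R\,v|\le\sum_{a,b}|\partial_a\partial_bR|\,\frac{v_a^2+v_b^2}2\le\eta\sum_af_av_a^2=\eta\,v^\top\nabla^2F\,v.$$
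Thus $\nabla^2\Phi\succeq\frac12\nabla^2F$, and on $\mathbf 1^\perp$ the map $g$ is injective with nonsingular Jacobian. By (a), $\mathbf 1\cdot g=1$ and $f_a/2\le g_a\le2f_a$. So the image of $g$ is an open subset of the open simplex. The image is also closed in the open simplex, because a positive lower bound on every $g_a(q)$ bounds $q\in\mathbf 1^\perp$. Hence $g$ is onto.

(c) By (1) and (5), both $g_a$ and $\partial_b\partial_cg_a$ have the form $Q_sh$ with $|h|\le32$. Let $\omega\sim N(0,I_d)$ and $\mu=Bz(x)/\sqrt s$. A feature map for $\kappa$ in $L_2(\omega)$ is
$$\psi_x(\omega)=e^{-B^2/(2s)}e^{\mu\cdot\omega-\|\mu\|^2/2}.$$
Put $V=W/B$ and $\vartheta(\omega)=\mathbb E_\xi\,h\big(\sqrt s\,V\omega+\sqrt s\,(I-VV^\top)^{1/2}\xi\big)$. A Gaussian change of measure gives
$$e^{B^2/(2s)}\langle\vartheta,\psi_x\rangle=\mathbb E\,\vartheta(\omega+\mu)=Q_sh(Wz(x)).$$
Since $|\vartheta|\le32$, the norm is at most $M$. ∎

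**Proof of Theorem 3.** Let $\ell(w)=\mathcal S(f(g^{-1}(w)),r)$ on the open simplex. We first show that, on $U$, the function $\ell$ is $\frac\tau4$-strongly convex and $(\Lambda(r)-\frac\tau4)$-Lipschitz in $\|\cdot\|_p$.

*Gradient.* Fix $w\in U$, and put $q=g^{-1}(w)$, $\pi=f(q)$ and $y=\tau q-r$. Write $|v|_\circ=\min_t\|v-t\mathbf 1\|_\infty$. Since $\pi_a\ge w_a/2\ge e^{-D}$, we have $|q|_\circ\le D/2$, and so $|y|_\circ\le\tau/(8\eta)$.

Let $\gamma=\nabla\ell(w)$, which is defined up to multiples of $\mathbf 1$. Differentiating $\mathcal S(f(q),r)=\ell(g(q))$ gives $\nabla^2F\,y=\nabla^2\Phi\,\gamma$. Let $\chi$ be $\gamma-y$, shifted so that $\pi\cdot\chi=0$. Then $\pi_a\chi_a=-(\nabla^2R\,\gamma)_a$, so Lemma 2(a) gives $\|\chi\|_\infty\le\eta|\gamma|_\circ$. Hence $|\gamma|_\circ\le|y|_\circ+\eta|\gamma|_\circ$, which implies
$$\|\chi\|_\infty\le\eta|\gamma|_\circ\le2\eta|y|_\circ\le\tau/4. \tag{6}$$
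For any $\dot w\perp\mathbf 1$, using $D\ge1$,
$$|\gamma\cdot\dot w|\le|r\cdot\dot w|+\big(\tfrac{\tau D}2+\tfrac\tau4\big)\|\dot w\|_1\le\big(\Lambda(r)-\tfrac\tau4\big)\|\dot w\|_p.$$

*Hessian.* Write $\dot w=\nabla^2\Phi\,v$ with $\pi\cdot v=0$, and let $\nu=\sum_a\pi_av_a^2$. Differentiating the same identity twice along $v$ gives
$$\tau\nu+\nabla^3F[v,v,y]=\nabla^2\ell[\dot w,\dot w]+\nabla^3\Phi[v,v,\gamma].$$
The third derivative of $F$ is the third central moment under $\pi$. Therefore
$$\nabla^2\ell[\dot w,\dot w]=\tau\nu-\sum_a\pi_av_a^2\chi_a-\nabla^3R[v,v,\gamma].$$
By (6), the sum is at most $\tau\nu/4$. By Lemma 2(a) and $|v_av_b|\le(v_a^2+v_b^2)/2$, the last term is at most $\eta|\gamma|_\circ\nu\le\tau\nu/4$ in absolute value. Lemma 2(a) also gives
$$\|\dot w\|\le\|\dot w\|_1\le(1+\eta)\sum_a\pi_a|v_a|\le\sqrt{2\nu}.$$
Hence $\nabla^2\ell[\dot w,\dot w]\ge\tau\nu/2\ge\frac\tau4\|\dot w\|^2$.

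(a) The function $L-\frac\alpha2\|\cdot\|^2$ is the infimal convolution of $\Lambda(r)\|\cdot\|_p$ with $\ell-\frac\alpha2\|\cdot\|^2$ restricted to $U$. Both are convex, so it is convex and $\Lambda(r)$-Lipschitz.

(b) For $w\in U$ we have $\frac12(\|u\|^2-\|w\|^2)\ge w\cdot(u-w)\ge-\|u-w\|_p$. Projection is nonexpansive, so $\|u-w\|_p\ge\|\bar u-w\|_p$. The expression minimized in (2) is thus at least
$$\ell(w)+\big(\Lambda(r)-\tfrac\tau4\big)\|\bar u-w\|_p\ge\ell(\bar u)=\mathcal S(\pi[u],r).$$
If $u\in U$, then $w=u$ attains equality.

(c) Here $g_a(q)\ge f_a(q)/2\ge e^{-2B}/(2K)$, so $g(q)\in U$. Both $f$ and $g$ are shift invariant, so $\pi[g(q)]=f(q)$, and (b) applies. ∎

## B Proofs for Section 3: Batch Contextual Bandits

**Proof of Corollary 4.** The risk $\mathcal S(\pi,r)$ is affine in $r$, the estimate $\hat r$ is unbiased given $x$, and $\pi[u]$ does not depend on $\hat r$. Taking expectations in Theorem 3 gives $\mathcal L(u)\ge\mathcal S(\pi[u])$, with equality when $u$ takes values in $U$. It also gives $\mathcal L(g\circ q)=\mathcal S(f\circ q)$. For the last claim, take $q=(\mathbb E[r|x]-\frac12\mathbf 1)/\tau$. ∎

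### B.1 Concentration

Besides the inequalities of Hoeffding, Bernstein and McDiarmid [8], we use two published results. Below, $\sigma_i$ and $\sigma_{ia}$ are independent uniform signs.

**(F1)** [16, Theorem 3]. If $|Z_i(u)-Z_i(u')|\le\|\phi_i(u)-\phi_i(u')\|$ for all $i,u,u'$, then
$$\mathbb E\sup_u\sum_i\sigma_iZ_i(u)\le\sqrt2\,\mathbb E\sup_u\sum_{i,a}\sigma_{ia}\phi_i(u)_a.$$

**(F2)** [4, Theorem 2.1]. Consider a class of functions with $|Z|\le b$, $\mathbb EZ^2\le\nu$ and Rademacher complexity $\mathfrak R=\frac1n\mathbb E\sup_Z\sum_i\sigma_iZ_i$. With probability at least $1-2e^{-\iota}$,
$$\sup_Z|\hat{\mathbb E}Z-\mathbb EZ|\le4\mathfrak R+\sqrt{2\nu\iota/n}+3b\iota/n.$$

Note that $k=O(\log(B/(\tau\rho)))$. Hence $M$, $e^D$, $K$, $1/\tau$ and $\Lambda(\hat r)$ are all at most $C$.

**Proof of Lemma 5.** On $\mathcal U_1$ we have $\|u(x)\|\le\sqrt KM$. So $L(u(x),\hat r)-L(0,\hat r)$ is bounded by $C$ and is $C$-Lipschitz in $u(x)$. By (F1) and $\mathbb E\|\sum_i\sigma_i\psi_{x_i}\|\le\sqrt n$, this class has $\mathfrak R\le C/\sqrt n$. By (F2) and boundedness, with the stated probability,
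$$\mathcal L(u_1)\le\inf_{\mathcal U_1}\mathcal L+C\sqrt{\iota/n}.$$
For $q\in\mathcal H$, Lemma 2(c) places $u'=g\circ q$ in the convex set $\mathcal U_1$. Strong convexity then gives
$$\mathcal L(u_1)-C\sqrt{\iota/n}\le\mathcal L\big(\tfrac{u_1+u'}2\big)\le\tfrac12\mathcal L(u_1)+\tfrac12\mathcal L(u')-\tfrac\tau{32}\mathbb E\|u_1-u'\|^2.$$
Rearrange and apply Corollary 4. ∎

**Proof of Theorem 6.** Let $q^*=W^*z$ attain $\mathcal S^*_{\mathcal H}$. Centering the columns of $W^*$ preserves the policy and does not increase the norm, so assume $q^*(x)\in\mathbf 1^\perp$. We work on the event of Lemma 5, and at each step we condition on the earlier parts of the data.

*Validation.* Every policy satisfies $\mathbb E(\pi\cdot\hat r)^2\le1/\rho$, and $\log K\le\rho^{-1/2}$. So $\mathcal S(\pi_1(x),\hat r)-\mathcal S(\pi_2(x),\hat r)$ has second moment at most $9/\rho$ and magnitude at most $2/\rho$. Bernstein's inequality gives, except with probability $2e^{-\iota}$,
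$$\mathcal S(\hat\pi)\le\min_j\mathcal S(\pi_j)+c\sqrt{\iota/(\rho n)}+c\iota/(\rho n). \tag{7}$$
If $\mathcal S(\pi_1)\le\mathcal S^*_{\mathcal H}$, this proves (4). Otherwise Lemma 5 gives $\mathbb E\|u_1-g\circ q^*\|^2\le C\sqrt{\iota/n}$, and it remains to bound $\mathcal S(\pi_2)$.

*The anchor is close to $q^*$.* At points of $g^{-1}(U)$, Lemma 2(b) gives $\nabla^2\Phi\succeq\frac12e^{-D}I$ on $\mathbf 1^\perp$. So $g^{-1}$ is $2e^D$-Lipschitz on the convex set $U$. The projection in step 1 is Euclidean, hence $\mathbb E\|q_1-q^*\|^2\le C\sqrt{\iota/n}$.

Since $\|q_1-q^*\|\le C$, Hoeffding's inequality gives the same bound under $\hat{\mathbb E}_2$, except with probability $e^{-\iota}$. By the choice of $\tilde q$, for $C_0$ large enough,
$$\hat{\mathbb E}_2\|q^*-\tilde q\|^2\le4\hat{\mathbb E}_2\|q^*-q_1\|^2+2/n\le\lambda. \tag{8}$$
McDiarmid's inequality gives $\|\hat\Sigma-\mathbb E[zz^\top]\|_F\le(1+\sqrt{2\iota})/\sqrt n\le\lambda$, except with probability $e^{-\iota}$. Then $\mathbb E[zz^\top]\preceq\hat\Sigma+\lambda I$, and so
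$$\|\tilde z\|\le1,\qquad\mathbb E[\tilde z\tilde z^\top]\preceq\lambda I. \tag{9}$$

*The class $\mathcal U_2$ contains $g\circ q^*$.* Let $\Theta=(W^*-\tilde W)(I+\hat\Sigma/\lambda)^{1/2}$, with rows $\Theta_b$. Then $\Theta\tilde z=q^*-\tilde q$, and (8) gives $\|\Theta\|_F^2\le4B^2+1\le9B^2$. Taylor's formula reads
$$g_a(q^*)=g_a(\tilde q)+\nabla g_a(\tilde q)\cdot\Theta\tilde z+\sum_{b,c}(\Theta_b\cdot\tilde z)(\Theta_c\cdot\tilde z)\int_0^1(1-t)\,\partial_b\partial_cg_a\big(\tilde q+t(q^*-\tilde q)\big)\,dt.$$
The segment from $\tilde q$ to $q^*$ lies in $\mathcal H$. By Lemma 2(c), each integral equals $\langle\vartheta_{abc},\psi_x\rangle$ for some $\|\vartheta_{abc}\|\le M$. So (3) holds with $\Xi_a=\sum_{b,c}\Theta_b(\Theta_c\otimes\vartheta_{abc})^\top$, and
$$\|\Xi_a\|_*\le M\Big(\sum_b\|\Theta_b\|\Big)^2\le9KB^2M.$$

*Complexity of $\mathcal U_2$.* Let $Z(u)=L(u(x),\hat r)-L(g(\tilde q(x)),\hat r)$. By Theorem 3(a), (F1) applies with $\phi_i(u)_a=w_{ia}\,(u_a-g_a\circ\tilde q)(x_i)$, where $w_{ia}=\Lambda(\hat r_i)p_a(x_i)^{-1/2}\le C$. By duality of norms,
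$$\mathfrak R\le\frac{\sqrt2}{n}\Big(3B\,\mathbb E\Big\|\sum_{i,a}\sigma_{ia}w_{ia}\nabla g_a(\tilde q(x_i))\tilde z_i^\top\Big\|_F+9KB^2M\sum_a\mathbb E\|Y_a\|_{\rm op}\Big),$$
where $Y_a=\sum_i\sigma_{ia}w_{ia}\tilde z_i(\tilde z_i\otimes\psi_{x_i})^\top$.

Since $\|\nabla g_a(\tilde q)\|\le N_1(g_a)(\tilde q)\le3p_a$, the first expectation is at most $3\sqrt{n\,\mathbb E\Lambda(\hat r)^2}$. Moreover $\mathbb E\sum_ap_a\hat r_a^2\le1/\rho$ and $\log4K\le2\sqrt K$, so
$$\sqrt{\mathbb E\Lambda(\hat r)^2}\le3\rho^{-1/2}+2\tau B.$$

For the second term, expand $\mathbb E\operatorname{tr}[(Y_aY_a^\top)^2]$. Only terms whose four indices form two pairs survive, and there are three pairings. We have $|\langle\tilde z_i\otimes\psi_{x_i},\tilde z_j\otimes\psi_{x_j}\rangle|\le|\tilde z_i\cdot\tilde z_j|\le1$, so a term with paired indices $i,j$ is at most $C(\tilde z_i\cdot\tilde z_j)^2$. By (9) and $\lambda\ge1/n$,
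$$\mathbb E\|Y_a\|_{\rm op}^4\le C\sum_{i,j}\mathbb E(\tilde z_i\cdot\tilde z_j)^2\le C(n+n^2\lambda)\le Cn^2\lambda.$$
Altogether,
$$\mathfrak R\le cB(\rho^{-1/2}+\tau B)/\sqrt n+C\lambda^{1/4}/\sqrt n.$$

*Risk of $\pi_2$.* From (3) and (9),
$$\mathbb E\|u-g\circ\tilde q\|^2\le c\lambda\Big(\|\Theta\|_F^2+\sum_a\|\Xi_a\|_F^2\Big)\le C\lambda.$$
Thus $\mathbb EZ(u)^2\le C\lambda$ and $|Z(u)|\le C$ on $\mathcal U_2$. Since $g\circ q^*\in\mathcal U_2$, Corollary 4 and (F2) give, except with probability $2e^{-\iota}$,
$$\mathcal S(\pi_2)-\mathcal S^*_{\mathcal H}\le2\sup_u|\hat{\mathbb E}_3Z(u)-\mathbb EZ(u)|+\frac1n\le\frac{cB(\rho^{-1/2}+\tau B)}{\sqrt n}+\frac{C\iota}{n^{5/8}}.$$
With (7), this proves (4). The failure probabilities sum to $8e^{-\iota}$, which leaves $e^{-\iota}$ for the solvers below.

*Running time.* We use the following consequence of [5]. A Lipschitz convex function on a convex body in $\mathbb R^N$, given by a membership oracle with known inner and outer balls, can be minimized to accuracy $\zeta$ from values with error $O(\zeta/N)$. The randomized cost is polynomial in $N$, $1/\zeta$, the Lipschitz constant, the outer radius, the inverse inner radius and the log inverse failure probability. There are four levels of computation.

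1. By the rule $\partial_bf_a=f_a(\delta_{ab}-f_b)$, each $\mathsf A^jF$ with $j\ge1$ is a polynomial in the power sums $\sum_af_a^m$, of degree at most $2j$ in $f$. It has $2^{O(k)}\le C$ terms and can be computed symbolically. The function smoothed in (1) is $32$-Lipschitz by (5), so Gaussian sampling evaluates $\Phi$.

2. Up to a shift, $g^{-1}(w)$ minimizes $\Phi(q)-w\cdot q$ over $\|q\|_\infty\le D$. The Bregman divergence of $F$ is a KL divergence. So by Lemma 2(b) and Pinsker's inequality, a $\zeta$-minimizer gives $f(g^{-1}(w))$ to $\ell_1$ error $2\sqrt\zeta$. These probabilities are at least $e^{-D}$, so this also evaluates $g^{-1}$ and $\ell$.

3. Evaluating $L$ is the convex problem (2).

4. In steps 1 and 3, projecting onto the span of the $\psi_{x_i}$, or of the $\tilde z_i\otimes\psi_{x_i}$, preserves training predictions and increases no norm. The Gram matrices are explicit. Each training problem is therefore posed over Euclidean and nuclear norm balls of total dimension $O(Kdn)$.

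The nesting has constant depth and every accuracy needed is inverse polynomial, so the total cost is $(TdC\iota)^{O(1)}$. Evaluation errors are absorbed in the tolerance $1/n$. The same procedure evaluates $\hat\pi(x)$ to any inverse polynomial accuracy. ∎

### B.2 Lower Bounds

**Proof of Proposition 7.** We use Assouad's method [17]. Let $d=\lceil\tau B\sqrt{\rho T}\rceil$, so that $B^2\le d\le2\tau B\sqrt{\rho T}$, and let $b=B/(4\sqrt d)\le1/4$. Let $z$ be uniform on the $d$ coordinate vectors, and let $\beta(1|x)=\rho$.

For $\sigma\in\{\pm1\}^d$, in context $j$ let $r_2=1/2$ and let $r_1$ be Bernoulli with mean $1/2+\sigma_j\tau b$. The optimal logit difference is $\sigma_jb$, which is realized with $\|W\|_F=B/4$.

Changing one sign changes the law of the data by a KL divergence of at most
$$\frac{\rho T}d\cdot\frac{4\tau^2b^2}{3/16}\le\frac43,$$
hence by total variation at most $0.82$. For uniform $\sigma$, the learner's probability of action 1 in context $j$ therefore fails to lie on the correct side of $1/2$ with probability at least $0.09$.

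The local suboptimality is $\tau$ times the KL divergence to the optimal policy. On this event, Pinsker's inequality bounds it below by
$$\tfrac\tau2\tanh^2(b/2)\ge\tau b^2/16\ge B/(512\sqrt{\rho T}).$$
Averaging over $j$ and $\sigma$ completes the proof. ∎

**Proof of Theorem 8.** We use the parity method of [7, 15]. Let $m_0=\frac B5\log\frac1{B\varepsilon}$. If $m_0<1$ the claim is trivial. Otherwise let $m$ be the largest odd integer at most $m_0$.

Let $x$ be uniform on $\{\pm1\}^{2m}$ and let $z=x/\sqrt{2m}$. For a set $J$ of size $m$, let $y=\prod_{i\in J}x_i$ and $r=\frac12(1+y,1-y)$. A policy earns $\frac12+\frac12\mathbb E[y(2\pi(x)_1-1)]$, and we call the last expectation its correlation. With $X_J=\sum_{i\in J}x_i$, the class contains the policies with $2\pi(x)_1-1=\pm\tanh(BX_J/(2m))$.

Write $\varpi=3.14\ldots$ and $t_j=\varpi jm/B$. The partial fraction expansion, summed symmetrically over odd integers $j$, is
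$$\tanh\frac{BX_J}{2m}=\frac{2m}B\sum_j\frac1{X_J-\mathrm it_j}.$$
For any function $h$, the quantity $\mathbb E[y\,h(X_J)]$ is $m!$ times the divided difference of $h$ at $-m,-m+2,\dots,m$. Hence
$$\mathbb E\frac{y}{X_J-\mathrm it_j}=\frac{\pm\,m!}{\prod_{l=1,3,\dots,m}(l^2+t_j^2)},$$
with a sign that does not depend on $j$. Keep only $j=\pm1$, and use $\prod_{l=1,3,\dots}(1+t^2/l^2)=\cosh(\varpi t/2)$ and $m!/(m!!)^2\ge1/m$. One of the two policies then has correlation at least $\frac4Be^{-5m/B}\ge4\varepsilon$, so $\mathcal S^*_{\mathcal H}\le-\frac12-2\varepsilon$.

A policy with correlation at most $\zeta$ has $\mathcal S(\pi)\ge-\frac12-\frac\varepsilon4-\varepsilon\log2>-\frac12-\varepsilon$, and so it fails.

Write each query as $\phi_0(x)+y\phi_1(x)$, and answer $\mathbb E\phi_0$ whenever this is within tolerance. Fix the learner's random bits and follow the run in which all answers have this form. By Bessel's inequality, each answer is invalid for at most $\zeta^{-2}$ sets $J$. Likewise, the output has correlation above $\zeta$ for at most $\zeta^{-2}$ sets. Success with probability $1/2$ for a uniformly random $J$ therefore requires
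$$\frac{n_q+1}{\zeta^2}\ge\frac12\binom{2m}m\ge\frac{2^{m_0}}8\ge\frac18(B\varepsilon)^{-B/8}.\qquad∎$$
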